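# How Long Should a Firm Defer? A Sharp Threshold for Matching Markets with Interviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matching markets with interviews, Mirfakhar et al. let a firm correct a hiring mistake by staying vacant for one round, which invites rejected agents back. Their coordination-free dynamics can cycle, and their remedy for general markets has an exponential regret bound. We ask how long a deferral should last. With $n$ agents who reapply after vacancies, the threshold is exactly $n$ rounds. Shorter deferrals, however they are chosen, give linear regret in some market. Deferrals of length $n$ give time-independent pessimal regret $O(m\log m/\Delta^2)$ to both sides in every market with $m$ firms and gap $\Delta$. So does a rule that needs no knowledge of $n$: a firm's $k$-th deferral lasts $k$ rounds. Independent random lengths of mean $\mu$ can cost $2^{\Omega(n/\mu)}/\mu$. For any fixed length, deciding whether regret is bounded or linear is PSPACE-hard, even when the stable matching is unique.

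## 1 Introduction

Participants in a two-sided market [2] often learn their preferences while competing for partners. When only matches are informative, regret typically grows logarithmically with the horizon [3, 4, 5]. Mirfakhar, Wang, Xu, Beyhaghi and Hajiesmaili [1] remove this growth with two tools. *Interviews* give both sides samples before applications are made. *Deferral* lets a firm stay vacant when it prefers an agent it has rejected to all its current applicants.

**A missing parameter: the length of a deferral.** A deferral in [1] lasts one round. An agent who answers it leaves another firm, which may then defer in turn. Outside $\alpha$-reducible markets, this chain can circulate forever. Two remedies appear in [1]. One restarts the whole market in synchronized phases. The other avoids coordination, but uses richer feedback, a third interview, double applications and randomization, and its bound is exponential. Neither changes how long a firm stays vacant.

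**Model at a glance.** Each agent applies to its favorite firm among those that have not rejected it since they were last vacant. Firms use the deferral trigger of [1]. We vary only the length of each deferral.

**A guiding question and technical challenges.** *How long must a firm defer for a market without coordination to recover from its mistakes?* There are two difficulties. (1) A chain of deferrals may visit many more than $n$ firms, so its lifetime has to be controlled through the agents. (2) Lower bounds cannot assume a convenient starting state, because the disturbance must come from the learners' own samples.

**Table 1.** Worst-case pessimal regret in general markets.

| Rule | Coordinated | Feedback | Interviews | Regret |
|---|---|---|---|---|
| [1, Algorithm 7] | yes | vacancies | 2 | $O(n^4m^2\Delta^{-2})$ |
| [1, Algorithm 9] | no | hiring changes | 3 | $O(\epsilon^{-1}n^5m^4\Delta^{-2})$, with $\epsilon\le 4^{-n^4m}$ |
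| Lengths at most $n-1$ | no | vacancies | 2 | $\Omega(T/n)$ |
| Length $n$ | no | vacancies | 2 | $O(m\Delta^{-2}\log m)$ |
| $k$-th length equal to $k$ | no | vacancies | 2 | $O(m\Delta^{-2}\log m)$ |
| I.i.d. lengths, mean $\mu\le cn$ | no | vacancies | 2 | $\Omega(2^{cn/\mu}/\mu)$ |

**Contributions.**

▶ *A sharp threshold.* A fixed length $L$ gives time-independent regret in all markets with $n$ agents if and only if $L\ge n$ (Theorems 3.1 and 3.3).

▶ *Polynomial regret without coordination.* Lengthening each successive deferral by one round gives a deterministic rule with no parameters, agent indices or common phases. It improves on both general-market decentralized bounds of [1] (Corollary 3.2). Thus vacancy-only feedback does not require coordination, and dispensing with coordination does not require exponential constants, contrary to the discussion in [1].

▶ *Random lengths.* With i.i.d. lengths, polynomial regret requires mean $\Omega(n/\log n)$ (Theorem 4.1).

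▶ *Hardness below the threshold.* With short deferrals, a market can simulate any space-bounded computation. The markets in which one-round deferrals succeed therefore have no efficiently checkable characterization unless P = PSPACE (Theorem 4.2).

## 2 Model and Preliminaries

There are $n\ge2$ agents and $m\ge n$ firms. An interview between agent $a$ and firm $f$ gives them independent samples in $[0,1]$ with unknown means $u_{a,f}$ and $u_{f,a}$. The means induce strict preferences. Matched participants earn these means in expectation, and unmatched participants earn $0$.

Everyone ranks the other side by empirical interview means from earlier rounds, breaking ties in a fixed order. Each pair is interviewed once before round 1. Counting this warm-up would add at most $m$ to every regret.

**Pessimal regret.** For an agent or firm $x$, let $\underline u_x$ be its lowest utility in any stable matching. Its regret $\underline R_x(T)$ is $T\underline u_x$ minus its expected reward over $T$ rounds. This is the benchmark of [1] for decentralized general markets.

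### 2.1 Extended Action Space: Deferrals of Any Length

The *record* $Q_f(t)$ is the set of agents that $f$ has rejected since it was last vacant, as of the start of round $t$. Initially all records are empty. An agent knows which records contain it from its own outcomes and the public list of vacancies.

> **Algorithm 1 (round $t$).**
>
> 1. Each agent $a$ interviews with, and applies to, its highest-ranked firm $f$ with $a\notin Q_f(t)$. It also interviews the next firm in a fixed cyclic order of its own.
> 2. A firm $f$ that is not already deferring *begins a deferral* if some member of $Q_f(t)$ outranks all its applicants. This includes a nonempty record with no applicants. The firm chooses a length $\ell\ge1$ and is vacant in rounds $t,\dots,t+\ell-1$.
> 3. A firm that is not deferring is *open*. It hires its highest-ranked applicant and *rejects* the others, adding them to its record. With no applicants it is vacant.
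> 4. Every vacant firm erases its record.

Applicants to a deferring firm are unmatched but are not recorded. For $\ell=1$, the firms follow the rejection policy of [1, Algorithm 1]. The agents follow [1, Algorithm 3], with vacancies in place of hiring changes.

### 2.2 Algorithmic Preliminaries

Call a round *correct* if every firm's estimated list is true and every agent's estimated list has its true top $n$ firms first, in the true order. Let $\tau$ be the last incorrect round, or $0$ if there is none. Let $\Delta$ be the smallest gap within a firm's list or within the top $\min(n+1,m)$ entries of an agent's list. The general-market proofs in [1] also require these comparisons to be resolved. Note that $\Delta\le1/(n-1)$.

**Observation 2.1.**

1. A nonempty record is erased only in a round in which its firm begins a deferral.
2. If $a\in Q_f(t)$, then $f$ hired another agent in round $t-1$. Hence $a$ lies in at most $n-1$ records and applies within its estimated top $n$.
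3. If $f$ hires $a$ in a round $t>\tau$, then $f$ truly prefers $a$ to every member of $Q_f(t+1)$.

*Proof.* A firm with a nonempty record hired in the previous round, and its hire is not in the record. It is therefore not already deferring, so it now either hires or begins a deferral. This gives (1) and (2). Part (3) follows from steps 2 and 3. ∎

## 3 Learning with Long Deferrals

### 3.1 Deferrals of Length $n$ Suffice

The first result holds on every sample path with $\tau<\infty$.

**Theorem 3.1.** *Suppose each firm makes at most $K$ deferrals shorter than $n$. Then no deferral begins in round*
$$t_1=\tau+n(mK+1)+2$$
*or later. If $\Lambda$ is the length of the longest deferral, the market forms the same stable matching in every round from $t_1+\Lambda+n^2$ on.*

*Proof sketch.* After $\tau$, each deferral is caused by an agent leaving for a firm that began deferring one round earlier. That agent then waits at vacant firms. A chain of long deferrals thus ties up one agent per round and runs out of agents. Afterwards records only grow, as in Gale–Shapley. The full proof is in Appendix A.1.

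**Corollary 3.2.** *If every deferral lasts $n$ rounds, or if each firm's $k$-th deferral lasts $k$ rounds, then every agent and firm $x$ has $\underline R_x(T)=O(m\Delta^{-2}\log m)$ for all $T$. The same bound holds for the expected number of rounds before the market settles permanently on a stable matching.*

### 3.2 Deferrals of Length $n-1$ Do Not

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For all $m\ge n\ge2$, there is a market in which every agent has $\underline R_a(T)\ge cT/n-1$ whenever all deferrals last at most $n-1$ rounds. The lengths may be chosen jointly, adaptively and with full knowledge of the market.*

*Proof sketch.* One mistaken application starts a chain of deferrals around a ring of $n$ firms. Each firm reopens before the chain returns. See Appendix A.3.

Consequently, a nondecreasing schedule $\ell(k)\le k$ for the $k$-th deferral gives time-independent regret in all markets exactly when it is unbounded.

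## 4 Learning with Short Deferrals

The ring has two stable matchings, and the argument for it needs every deferral to be short. One might hope that uniqueness, or an occasional long deferral, restores fast learning. Neither does. Both proofs use markets in which deferrals travel along a prescribed directed graph (Appendix B.1).

### 4.1 Random Lengths

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let the lengths be i.i.d., independent of the samples, with mean $\mu\le cn$. Then there is a market with $n$ agents, $m\le2n$, $\Delta\ge c/n$ and a unique stable matching in which some agent has*
$$\underline R_a(T)\ge \frac c\mu\,2^{cn/\mu}\qquad\text{for all large }T.$$

*Proof sketch.* Arrange $\Theta(\mu)$ layers of width $\Theta(n/\mu)$ in a cycle, joined by expanders. Most firms reopen before the wave of deferrals returns, and expansion replaces those that do not. See Appendix B.2.

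### 4.2 Fixed Lengths

**Theorem 4.2.** *Fix $L\ge1$ and let every deferral last $L$ rounds. Given a market, it is PSPACE-hard to distinguish between the following cases:*

- *every participant has bounded regret;*
- *some agent has regret $\Omega(T)$.*

*This holds even if the stable matching is unique and all reward distributions are point masses, except for one supported on two points.*

*Proof sketch.* A vacancy recalls several agents at once, which copies a signal. An agent who answers either of two vacancies computes OR. An agent kept too busy to return to its firm computes NOT. These gates iterate a circuit, and the deferrals stop only if it accepts. See Appendix B.3.

**Conclusion.** The length of a deferral decides whether reapplying after vacancies is a sound way to learn. At length $n$, every market settles within $O(n^2)$ rounds of the last ranking error. Below $n$, a single error can persist forever. Appendices C and D discuss earlier work and the limits of these results.

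## A Deferred Proofs from Section 3

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $t>\tau$, and suppose $f$ begins a deferral in round $t+1$. Then $f$ hired some agent $a$ in round $t$, and in round $t+1$ agent $a$ applies to a firm that began a deferral in round $t$.*

*Proof.* Since $Q_f(t+1)\ne\emptyset$, firm $f$ hired some $a$ in round $t$. By Observation 2.1(3), $a$ outranks the whole record, so $a$ cannot be applying to $f$ in round $t+1$. As $a\notin Q_f(t+1)$, it applies to a firm $g$ that it prefers to $f$. It chose $f$ in round $t$, so $a\in Q_g(t)\setminus Q_g(t+1)$. Observation 2.1(1) finishes the proof. ∎

**Lemma A.2.** *Let $s>\tau$, and suppose every deferral beginning in rounds $s,\dots,s+n-1$ lasts at least $n$ rounds. Then no deferral begins in round $s+n+1$ or later.*

*Proof.* Otherwise, applying Lemma A.1 backwards gives firms $g_s,\dots,g_{s+n+1}$ and agents $b_s,\dots,b_{s+n}$ with these properties: $g_t$ begins a deferral in round $t$, and $b_t$ is hired by $g_{t+1}$ in round $t$ and applies to $g_t$ in round $t+1$. We claim:

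> (∗) For $s\le t<r\le s+n$, in round $r$ agent $b_t$ applies to a firm that began a deferral in one of the rounds $t,\dots,r-1$.

This holds for $r=t+1$. Suppose it holds for some $r<s+n$. The firm in question is vacant through round $t+n-1\ge r$, so it does not record $b_t$. In round $r+1$, the agent applies either to the same firm or to a better one that has just erased its record. The latter began a deferral in round $r$. This proves (∗).

By (∗), $b_t$ applies to a vacant firm in round $r$ whenever $t<r\le s+n$, except possibly when $(t,r)=(s,s+n)$. Since $b_r$ is hired in round $r$, the agents $b_s,\dots,b_{s+n-1}$ are distinct. They are therefore all the agents.

The firm $g=g_{s+n+1}$ hires in round $s+n$, when every agent except $b_s$ applies to a vacant firm. So $b_s$ is its only applicant. By (∗), $g$ began a deferral in one of the rounds $s,\dots,s+n-1$. It was thus vacant in round $s+n-1$, and $Q_g(s+n)=\emptyset$. It rejects nobody in round $s+n$, so $Q_g(s+n+1)=\emptyset$. Then $g$ cannot begin a deferral in round $s+n+1$, a contradiction. ∎

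*Proof of Theorem 3.1.* Consider $mK+1$ consecutive blocks of $n$ rounds, starting at $\tau+1$. In one of them no short deferral begins. Lemma A.2 gives the first claim.

From round $t_1+\Lambda$ on, all firms are open and no record entry is erased. Every round with an unmatched agent adds an entry, and there are at most $n(n-1)$ entries. So within $n^2$ rounds there is a round in which all agents are hired. Records do not change in that round, and its matching repeats forever.

If $a$ prefers $f$ to its partner in this matching, then $a$ is in the record of $f$. By Observation 2.1(3), $f$ prefers its hire to $a$. Hence the matching is stable. ∎

### A.2 Proof of Corollary 3.2

Draw each of the $2nm$ sample sequences in advance. Let $\bar X_i$ be the average of the first $i$ samples of a sequence with mean $u$. The maximal form of Hoeffding's inequality gives
$$\Pr\big(\exists\, i\ge j:\ |\bar X_i-u|\ge\Delta/2\big)\le2e^{-j\Delta^2/2}.$$
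Let $J$ be the last index at which any sequence deviates by $\Delta/2$ or more, or $0$ if there is none. By round $t$, every pair has at least $t/m$ samples. Thus $\tau\le mJ$, and
$$\mathbb E\tau\le m\sum_{j\ge1}\min\{1,\,4nm\,e^{-j\Delta^2/2}\}\le\frac{2m(1+\ln 4nm)}{\Delta^2}.$$

For length $n$, we have $K=0$ and $\Lambda\le n$, so the market settles by round $\tau+O(n^2)$.

For an unbounded nondecreasing schedule $\ell(k)\le k$, the number $K$ is finite. Also $\Lambda\le t_1$, because a firm's $k$-th deferral begins no earlier than round $k$. The market settles by round $2t_1+n^2$, which has finite mean. For $\ell(k)=k$ we have $K=n-1$, so this round is $2\tau+O(n^2m)$, and $n^2\le4/\Delta^2$.

Each round before the market settles adds at most $1$ to any participant's regret. Each later round adds at most $0$. ∎

### A.3 Proof of Theorem 3.3

Index the agents and $n$ of the firms modulo $n$. Firm $f_i$ ranks $a_{i-1}$ first and $a_i$ second. Agent $a_i$ values $f_i$ at $\frac12+\eta$, values $f_{i+1}$ at $\frac12$, and values all other firms below $\frac14$. Samples are deterministic, except that $a_0$'s samples of $f_1$ are uniform on $\{\frac12-2\eta,\frac12+2\eta\}$.

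The matching $(a_i,f_{i+1})_i$ is stable. No stable matching gives $a_i$ less, since $f_{i+1}$ ranks it first. Hence $\underline u_{a_i}=\frac12$.

Let $G$ be the event that the first random sample is high and, for every $j\ge2$, fewer than $3j/4$ of the first $j$ are high. Its probability $p$ does not depend on $\eta$ or $n$. It is positive by the strong law of large numbers, after conditioning on a long run of low samples following the first. Set $\eta=p/(4n)\le1/8$. On $G$, the only ranking error ever made is that $a_0$ puts $f_1$ first in round 1.

We show by induction that on $G$ the following hold in every round $t$:

- $f_t$ hires $a_{t-1}$ and rejects $a_t$;
- the only nonempty record afterwards is $Q_{f_t}(t+1)=\{a_t\}$;
- only $f_{t-1}$ begins a deferral (no firm does when $t=1$).

This is true for $t=1$. In round $t+1$, agent $a_t$ applies to $f_{t+1}$, and every other $a_i$ applies to $f_i$. Firm $f_t$ has no applicants and begins a deferral. No other firm does, as their records are empty. The latest deferral of $f_{t+1}$, if any, began in round $t+2-n$ and ended by round $t$. So $f_{t+1}$ hires $a_t$ and rejects $a_{t+1}$. No other firm has two applicants, which completes the induction.

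On $G$, each agent is thus unmatched at least once every $n$ rounds. On any sample path, a round adds at least $-\eta$ to its regret. Therefore
$$\underline R_a(T)\ge\frac p2\Big\lfloor \frac Tn\Big\rfloor-\eta T\ge\frac{pT}{4n}-1.\qquad∎$$

## B Deferred Concepts and Proofs from Section 4

### B.1 Network Markets

A *network* is a finite set of nodes, each with an ordered list of distinct other nodes, its *inputs*. A *source* is a node without inputs. For each node $v$, create a firm $f_v$ and two agents, an *owner* $a_v$ and a *stand-in* $c_v$.

- Firm $f_v$ ranks $a_v$ first and $c_v$ second.
- Stand-in $c_v$ ranks $f_v$ first.
- Owner $a_v$ ranks the firms of the inputs of $v$ first, in order, and then $f_v$.

Each agent also has a private *fallback* firm that ranks it first. The agent ranks its fallback directly after the firms above. Lists are completed arbitrarily. No agent ever applies below its fallback, so fallbacks never reject or defer.

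Every network contains a node $\sigma$ whose inputs are two sources. One extra agent $a^\circ$ ranks $f_\sigma$ first and its fallback second. Firm $f_\sigma$ values $a_\sigma$ at $1$ and $c_\sigma$ at $0.7$. Its samples of $a^\circ$ are uniform on $\{0.4,0.8\}$, and its remaining values are equally spaced in $(0,0.3]$. All other lists have values equally spaced in $[\frac12,1]$, and all other samples are deterministic. Thus $m\le2n$ and $\Delta=\Omega(1/n)$.

We say that $v$ *pulses at $t$* if $f_v$ begins a deferral in round $t$.

**Lemma B.1.** *For any choice of lengths:*

1. *In every round in which $f_v$ is open, it hires, and it rejects every applying owner other than $a_v$.*
2. *The stable matching is unique. It pairs each $a_v$ with $f_v$ and all other agents with their fallbacks. The regret of $a_v$ is at least half the expected number of rounds in which $f_v$ does not hire it.*
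3. *A node $v\ne\sigma$ pulses at $t+1$ if and only if $a_v$ is hired in round $t$ and some input of $v$ pulses at $t$.*
4. *With probability $1/4$, $\sigma$ pulses at round 2. It never pulses at any other round.*
5. *If $v\neq\sigma$ has fewer than $t$ inputs and none pulses before $t$, then $a_v$ is hired in round $t$.*

*Proof.* (1) In each round, $c_v$ either applies to $f_v$ or lies in its record. So an open $f_v$ has an applicant that it ranks at least as high as $c_v$.

(2) In a stable matching, $f_v$ gets $a_v$ or $c_v$, since $c_v$ ranks it first. So no owner gets an input's firm, and $(a_v,f_v)$ would block unless matched. The other agents then take their fallbacks. In the dynamics, $f_v$ never rejects $a_v$, so by (1) no other firm ever hires $a_v$. Finally, $u_{a_v,f_v}\ge\frac12$.

(3) Lemma A.1's first step applies to $f_v$, whose estimates are exact: a deferral at $t+1$ requires that the hire of round $t$ does not reapply. A hired stand-in always reapplies. A hired owner lies in the records of all its inputs' firms, and it reapplies unless one of these is erased. Conversely, suppose $a_v$ is hired at $t$ and an input pulses at $t$. Then $a_v$ leaves, while $c_v\in Q_{f_v}(t+1)$ outranks all remaining applicants.

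(4) The two sources' firms reject $a_\sigma$ in rounds 1 and 2. From round 3 on it applies to $f_\sigma$, which therefore begins no further deferral. In round 1, $f_\sigma$ hires one of $c_\sigma,a^\circ$ and rejects the other. It defers in round 2 exactly when their estimated order flips. This happens exactly when the first two samples are $0.8$ and then $0.4$.

(5) The inputs' firms reject $a_v$ one per round, and by (3) $v$ has not pulsed. ∎

Every network also contains a path $\sigma\to q_3\to\dots\to q_{20}=q$, in which each $q_j$ has its predecessor as its only input. Call the event in (4) *ignition*. On ignition, each $q_j$ pulses exactly once, at round $j$. Without ignition, nothing pulses.

We assign nodes *phases* modulo a period $P$. Node $q$ has phase $20$, and a node's phase exceeds that of its inputs by one. By (3), a node then pulses only in rounds congruent to its phase.

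### B.2 Proof of Theorem 4.1

Let $P=\lceil400\mu\rceil$ and $w=\lfloor(n-43)/(2P)\rfloor$.

**The network.** There is a bipartite graph with $w$ vertices per side and degrees at most $8$ in which every left set of size at least $w/2$ has at least $3w/4$ neighbors. To see this, take the union of eight independent uniform perfect matchings. A fixed left set of size at least $w/2$ and a fixed right set $U$ with $|U|>w/4$ span no edge with probability at most $2^{-8|U|}<4^{-w}$. There are at most $4^w$ such pairs.

Take $P$ layers of $w$ nodes, indexed modulo $P$. Each layer feeds the next through this graph, and $q$ is an additional input of every node in layer 0. Layer $j$ has phase $21+j$. The market has $2wP+43$ agents. Pad it to $n$ with agents who rank their own fallbacks first.

**Late nodes.** For every layer node $v$ and every round $s\ge21$ of its phase, draw in advance the length $\ell_{v,s}$ to be used if $v$ pulses at $s$. Call $v$ *late at $s$* if $\ell_{v,s-iP}>iP-9$ for some $i\ge1$ with $s-iP\ge21$. If $v$ is not late at $s$, then $f_v$ is open in rounds $s-9,\dots,s-1$. Lateness is independent across nodes, and
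$$\Pr(v\text{ is late at }s)\le\sum_{i\ge1}\Pr(\ell>iP/2)\le\frac{2\mu}P\le\frac1{200}.$$
With $k=\lceil w/36\rceil$, the probability that at least $k$ nodes of the relevant layer are late at $s$ is at most
$$\binom wk200^{-k}\le(36e/200)^k\le2^{-w/36}.$$

Put $H=\lfloor2^{w/36}/2\rfloor$. Let $E$ be the intersection of three independent events:

- ignition occurs;
- the length drawn for $q$'s deferral is at most $P-9$;
- at each $s\in[21,20+H]$, fewer than $w/36$ nodes are late.

Then $\Pr(E)\ge\frac14\cdot\frac{199}{200}\cdot\frac12>\frac19$.

**Survival.** We claim that on $E$, at least $w/2$ nodes pulse at every $s\in[21,20+H]$. At $s=21$, all of layer 0 pulses, by Lemma B.1(3) and (5).

Assume the claim at $s<20+H$. At least $3w/4$ nodes of the next layer have an input that pulses at $s$. Discard those that are late at $s+1$, and those with an input in the previous layer that is late at $s$. This removes at most $(1+8)w/36=w/4$ nodes.

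Let $v$ be a remaining node. It has at most nine inputs, and all their firms are open in rounds $s-9,\dots,s-1$. This includes $f_q$ when $v$ is in layer 0, since then $s\ge20+P$. So $a_v$ lies in all their records by round $s$ and applies to $f_v$. That firm is open in round $s$ and hires it. By Lemma B.1(3), $v$ pulses at $s+1$, proving the claim.

Each pulse leaves an owner unmatched. Averaging over the $wP$ layer owners, one of them has regret at least
$$\frac19\cdot\frac{Hw}2\cdot\frac12\cdot\frac1{wP}=\frac H{36P}$$
for all $T\ge20+H$. For small $c$, we have $w=\Omega(n/\mu)$ and $H\ge2^{w/36}/4$, while $P\le401\mu$. ∎

### B.3 Proof of Theorem 4.2

We reduce from the following problem. Given circuits $F:\{0,1\}^d\to\{0,1\}^d$ and $A:\{0,1\}^d\to\{0,1\}$ and a string $x_0$, decide whether $A(F^j(x_0))=1$ for some $j\ge0$. It is PSPACE-hard, since $F$ can be the transition map of a space-bounded machine.

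Set $P=L+2$. The network has two *stop nodes* $h,h'$, defined in Step 4. Every node of Steps 1–3 has $h$ as an additional first input. Until a stop node pulses, $f_h$ merely rejects these owners in round 1 and keeps them in its record. We therefore ignore this input, also when assigning phases. Steps 1–4 assume ignition and describe the run up to the first pulse of a stop node.

**Step 1: OR nodes and a clock.** An *OR node* $v$ has one or two inputs of a common phase $\phi$. We claim that for every $s\ge20$ of phase $\phi$, node $v$ pulses at $s+1$ exactly when some input pulses at $s$.

By Lemma B.1(3), it suffices to show that $a_v$ is hired in each such round. Lemma B.1(5) gives this for the first one. For the next, note that both input firms are open in rounds $s+L$ and $s+L+1$. So $a_v$ is in both records by round $s+P$. Firm $f_v$ is open in that round and hires it.

For $j$ modulo $P$, create OR nodes $k_j,k_j'$ with input $k_{j-1}$. Give $k_0$ and $k_0'$ the second input $q$. Then $k_j$ and $k'_j$ pulse exactly at the rounds $21+j+iP$, for $0\le j<P$ and $i\ge0$.

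**Step 2: NOT nodes.** A *NOT node* $v$ has the ordered inputs $k,k',y$, where $k,k'$ are the clock nodes with the same phase $\phi$ as $y$. We claim that for every $s\ge21$ of phase $\phi$, node $v$ pulses at $s+P+1$ exactly when $y$ does not pulse at $s$.

We maintain that $a_v$ starts each such round $s$ in the records of $f_k$ and $f_{k'}$. This holds for the first such round by Lemma B.1(5).

If $y$ pulses at $s$, its firm's record is erased. Otherwise $f_y$ is open, and $a_v$ either is already in its record or applies and is rejected. So $a_v$ ends round $s$ in the record of $f_y$ exactly when $y$ does not pulse at $s$.

Both clock nodes pulse at $s$. Hence $a_v$ applies to $f_k$ in rounds $s+1,\dots,s+L$ and is rejected in the last of them. It is rejected by $f_{k'}$ in round $s+L+1$, which restores the invariant. Its membership in the record of $f_y$ is unchanged during these rounds.

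In round $s+P$, firm $f_v$ is open, so it hires $a_v$ exactly when $y$ did not pulse at $s$. Since $k$ pulses at $s+P$, Lemma B.1(3) gives the claim.

**Step 3: iterating the circuit.** Define
$$C(x,0)=(x_0,1),\qquad C(x,1)=(F(x),\,1-A(x)).$$
Build $C(x,b)$ from OR nodes, which have delay $1$, and NOT nodes, which have delay $P+1$. Constants are obtained from $b\vee\neg b$. Insert one-input OR nodes so that all paths from the circuit's inputs to a given gate have equal delay. Arrange that the outputs are distinct nodes at a common delay $D$, a positive multiple of $P$. A node at delay $\delta$ has phase $21+\delta$.

Use the first $d$ outputs as the inputs $x$, and call the last output $z$. The input $b$ is the end of a path of $D$ one-input OR nodes fed by $k_0$.

For $s\ge21$ with $s\equiv21\pmod P$, let $x(s),z(s),b(s)$ indicate which of these nodes pulse at $s$. Then $b(s)=1$ exactly when $s\ge21+D$, and Steps 1 and 2 give
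$$\big(x(s+D),z(s+D)\big)=C\big(x(s),b(s)\big).$$
Thus $x(s)=F^j(x_0)$ whenever $21+(j+1)D\le s<21+(j+2)D$. It follows that $z(s)=0$ for some $s\ge21+D$ exactly on yes-instances. Any such $s$ is at least $21+2D$.

**Step 4: stopping.** The inputs of $h$ are, in order, $h'$, then $D+20$ sources, then $k_0,k_0',z$. Node $h'$ has the same list with $h$ in place of $h'$.

Owner $a_h$ spends rounds $1,\dots,s_1$, where $s_1=21+D$, being rejected by the firms of its first $s_1$ inputs. It is then in the position of the owner of a NOT node whose three inputs pulsed at $s_1$. Let $s\ge s_1+P$ be the first round of phase $21$ with $z(s)=0$. By Step 2, $a_h$ is first hired in round $s+P$, and it is never hired if there is no such $s$. The same holds for $a_{h'}$.

So on a no-instance the stop nodes never pulse. On a yes-instance they first pulse together, at $t=s+P+1$.

**Step 5: the two cases.** Consider a yes-instance with ignition. In round $t+1$, the owner of every OR, NOT and stop node applies to the firm of its first input, and is not hired. By Lemma B.1(3), none of these nodes pulses at $t+2$. The remaining nodes do not pulse after round 20, so nothing ever pulses again. Without ignition, nothing pulses at all. In either case the stable matching forms permanently by a fixed round, and every regret is bounded.

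On a no-instance, with probability $1/4$, node $k_0$ pulses every $P$ rounds forever. By Lemma B.1(2), its owner has regret at least $\frac18\lfloor(T-20)/P\rfloor$. The market is constructed in polynomial time. ∎

Taking $F$ to be a binary counter, started at zero and accepted at its maximum, also gives markets whose regret is bounded in $T$ but at least $2^{n^{\Omega(1)}}$.

## C Related Work

**Learning in matching markets.** The interview model, round-robin sampling, deferral trigger and reapplication idea come from [1]. Our ring extends the two-agent cycle given there. The coordination-free guarantees of [5] require $\alpha$-reducibility, and the general-market bound of [4] has an exponential constant. Both grow with $T$. Chen, Gao and Zhang [12] recover the agent-optimal matching after hidden arrivals and departures, with no public signal. They use periodic recomputation, at a cost that also grows with $T$.

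**Paths to stability.** Blocking-pair dynamics can cycle [6], converge when randomized [7], and may take exponential time [8]. Rudov [9] shows that exponential times can follow a small perturbation of a unique stable matching. That is the closest precedent for Theorem 4.1, though those dynamics have no deferrals. Vacancy chains are studied in [10], and self-stabilizing stable marriage with direct communication in [11].

**Borrowed ideas.** Suppressing loops by waiting resembles hold-down timers in distance-vector routing. That a wave survives on a ring longer than its recovery period is classical for excitable media [13]. Increasing a timeout to overcome an unknown bound is standard in failure detection [14]. Mayr and Subramanian [15] relate stable matching to circuits without fan-out, whereas here a public vacancy supplies fan-out. Theorem 4.2 parallels the PSPACE-hardness of route oscillation [16].

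## D Future Directions and Open Questions

- **Other rules.** Our lower bounds concern Algorithm 1. They do not cover agents who ignore some vacancies, or firms that use a different trigger.
- **Which stable matching.** Corollary 3.2 guarantees a stable matching, which need not be agent-optimal.
- **Random lengths.** For i.i.d. lengths, polynomial regret requires mean $\Omega(n/\log n)$, and the constant length $n$ achieves it. We do not know whether the logarithmic gap can be closed.
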